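\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{center}
{\Large\textbf{Parameter Estimation of Partially Observed Diffusions at Linear Cost, and Sharp Rates for Backward Sampling with Diffusion Bridges}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a multivariate diffusion that is observed with noise at $T$ times and has unknown parameters in both coefficients. The algorithm of interest alternates a random walk update of the parameter with a conditional particle filter that uses diffusion bridges and backward sampling. For a suitable bridge and any fixed number $N\geq2$ of particles, we prove that it is as efficient in stationarity, up to a constant, as the random walk Metropolis algorithm with access to the exact likelihood. The constant is independent of $T$, the time discretization and the prior, and one iteration has cost linear in $T$. The result covers uniformly elliptic, dissipative diffusions on $\mathbb{R}^d$ with state-dependent noise, and makes no assumption on the shape of the posterior. It rests on a general theorem for unbounded weights: if they have $1+a$ moments, then the $\chi^2$-divergence after $n$ steps of backward sampling from a warm start is $\mathcal{O}(Tn^{-b})$ for every $b<a$. This exponent is sharp, and so is the threshold $a=1$ for the comparison with the exact algorithm.
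\end{abstract}

\section{Introduction}

Monte Carlo inference for a partially observed diffusion can deteriorate in two ways. The first is refinement of the time step. A finely sampled path almost determines the parameters of the diffusion coefficient, so a Gibbs sampler ceases to move. The usual remedy is to parametrize the path by the noise that drives a bridge \cite{RS,GW,SMZ}. The second is growth of the number $T$ of observations. Particle marginal Metropolis--Hastings \cite{ADH} needs a number of particles proportional to $T$, so an iteration costs order $T^2$. Correlating the likelihood estimates \cite{DDP} helps, but leaves a superlinear cost.

Alvarez and Jasra \cite{AJ} use bridges against both difficulties; see also \cite{SB}. In bridge coordinates the complete-data score exists when the diffusion coefficient is unknown. In the same coordinates the conditional particle filter (CPF) admits backward sampling \cite{W10} at every discretization level. Saporiti, Nobile and Jasra \cite{SNJ} combine such a kernel with a Metropolis update of the parameter. The hope is that a fixed number of particles then suffices for every $T$ and every time step. The analysis in \cite{AJ} does not settle this, since it fixes $T$, omits the backward sampling step and assumes weights bounded above and below.

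Nor does the general theory settle it. Without backward sampling, the available bounds require the number of particles to grow at least linearly in $T$ \cite{ALV,LDM}. With backward sampling, Karjalainen, Lee, Singh and Vihola \cite{KLSV}, improving on \cite{LSV}, prove mixing in $\mathcal{O}(\log T)$ steps. They take the parameter as known, the number of particles as sufficiently large, and the transition densities and weights as bounded above and below. Bridge weights violate the last condition. Indeed, Ruzayqat and Awadelkarim \cite[Propositions 5.3 and 5.6]{RA} show that the weights of the standard bridges can have infinite variance. For unknown parameters, Y{\i}ld{\i}r{\i}m, Andrieu and Doucet \cite{YAD} gave evidence that CPF-based methods scale well in $T$. Comparison theorems for Metropolis-within-Gibbs samplers in other settings appear in \cite{ARZ,GRW}.

This article contains the following results.
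\begin{itemize}
\item For a general state-space model with a drift condition and weights with $1+a$ moments, backward sampling with any $N\geq2$ converges from a warm start at rate $Tn^{-b}$ for all $b<a$.
\item If $a>1$, the sampler for the parameter and the path has, for every function of the parameter, a variance at most a constant multiple of that of the Metropolis algorithm with the exact likelihood. The constant is independent of $T$.
\item Neither the exponent $a$ nor the threshold $a=1$ can be improved.
\item For elliptic dissipative diffusions we give a bridge for which all the assumptions hold, with every $a$ and uniformly in the time step.
\end{itemize}
That moments of weights govern polynomial rates is known for independence and pseudo-marginal samplers \cite{ALPW}. Applied to a whole path with $N$ fixed, such arguments lose a factor exponential in $T$. The main work here is to avoid that loss.

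Section \ref{sec:problem} describes the model and the bridge, and Section \ref{sec:method} the algorithms. Section \ref{sec:theory} states the results and their limitations. All proofs are in Appendix \ref{app}.

\section{Problem}\label{sec:problem}

\subsection{Model}

Let $\Theta\subseteq\mathbb{R}^{d_\theta}$ be open and convex. The hidden process in $\mathbb{R}^d$ solves
$$
dX_t=\mu_\theta(X_t)dt+\sigma_\theta(X_t)dW_t,\qquad X_0=x_0,
$$
and we write $\Sigma_\theta=\sigma_\theta\sigma_\theta^\top$. The data $y_1,\dots,y_T$ are conditionally independent with positive densities $g_\theta(y_k|X_k)$. Set $g_{\theta,k}(x)=g_\theta(y_k|x)/g_\theta(y_k|0)$. We impose the following conditions, with constants $c,C>0$ independent of $(\theta,x,k)$.
\begin{itemize}
\item[(D1)] $\mu_\theta(x)$ is $\mathcal{C}^1$ and $\sigma_\theta(x)$ is $\mathcal{C}^3$ in $(\theta,x)$. The functions $\sigma_\theta$, $\sigma_\theta^{-1}$, $\nabla_x\mu_\theta$ and the derivatives of $\sigma$ up to order three are bounded. Also $|\mu_\theta(x)|+|\nabla_\theta\mu_\theta(x)|\leq C(1+|x|)$.
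\item[(D2)] $x^\top\mu_\theta(x)\leq C-c|x|^2$.
\item[(D3)] $g_{\theta,k}$ is $\mathcal{C}^1$ in $\theta$, $\log g_{\theta,k}(x)\leq C(1+|x|)$, and $|\log g_{\theta,k}(x)|+|\nabla_\theta\log g_{\theta,k}(x)|\leq C(1+|x|)^C$.
\end{itemize}
For parameters in a compact subset of their natural range, (D3) holds for every data sequence under linear observations with Student noise and under binary logistic observations. Under linear Gaussian observations it holds for bounded data. The data need not come from the model, and only some coordinates need be observed.

\subsection{Time Discretization}

At level $l$ put $L=2^l$ and $\Delta=1/L$. Between observation times we use the Euler--Maruyama chain
\begin{equation}\label{eq:euler}
X_{j+1}=X_j+\mu_\theta(X_j)\Delta+\sigma_\theta(X_j)\omega_j,\qquad \omega_j\sim\mathcal{N}(0,\Delta I)\ \text{independently},
\end{equation}
where subscripts now count Euler steps. Write $\E_x$ for expectation under this chain with $X_0=x$. Let $p^l_\theta(y_{1:T})$ be the resulting likelihood. Our target is the posterior $\Pi(d\theta)\propto p^l_\theta(y_{1:T})\,\mathrm{pr}(\theta)d\theta$. The prior density $\mathrm{pr}$ is arbitrary, provided that $\Pi$ is proper.

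\subsection{Bridging Approach}\label{sec:bridge}

Our bridge follows \eqref{eq:euler} until a random time and is guided afterwards. Put $\st_j=1-j\Delta$. For $m\in\{0,\dots,l\}$ put $i_m=L-2^{l-m}$, so that $\st_{i_m}=2^{-m}$. The noise is $w=(m,\omega_0,\dots,\omega_{L-2})$, where $m$ is independent of the $\omega_j$ and has probabilities $c_m\propto1/m!$. Denote the law of $w$ by $\W$.

Given $(x,w,x')$, set $X_0=x$ and $X_L=x'$. Use \eqref{eq:euler} for $j<i_m$, and
\begin{equation}\label{eq:dg}
X_{j+1}=X_j+\frac{x'-X_j}{\st_j}\Delta+\sqrt{\frac{\st_{j+1}}{\st_j}}\,\sigma_\theta(X_j)\omega_j,\qquad i_m\leq j\leq L-2.
\end{equation}
Let $\mathsf{p}$ be the density of $X_{1:L}$ under \eqref{eq:euler}. Let $\mathsf{d}_m$ be the density of $X_{1:L-1}$ under the construction with index $m$. Evaluating these along the constructed path, define
\begin{equation}\label{eq:phat}
\hp_m=\frac{\mathsf{p}}{\mathsf{d}_m},\qquad \hp_\theta(x,w,x')=\Big(\sum_{m=0}^l\frac{c_m}{\hp_m}\Big)^{-1}.
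\end{equation}
This can be computed in $\mathcal{O}(L)$ operations. The path has density $\sum_mc_m\mathsf{d}_m$, so for every $\varphi\geq0$
\begin{equation}\label{eq:is}
\iint\hp_\theta(x,w,x')\,\varphi(X_{0:L})\,\W(dw)dx'=\E_x[\varphi(X_{0:L})].
\end{equation}

The case $m=0$ is the Durham--Gallant bridge \cite{DG}, and $m=l$ is Pedersen's proposal \cite{Ped}. Formula \eqref{eq:phat} combines these and the intermediate cases as a defensive mixture \cite{Hes}. Bridges with bounded weights are constructed in \cite[Theorem 5.1]{RA}. We use \eqref{eq:phat} because we also need to differentiate the weight in $(\theta,x)$ with the noise held fixed.

Let $\overline{f}(x'|x)$ be any transition density with $|\log\overline{f}(x'|x)|\leq C(1+|x|+|x'|)$, such as a Laplace or Student density centred at $x$. Let $\varpi(x)\propto e^{-|x|}$ be a probability density. For $z=(w,x)$ and $z'=(w',x')$ set
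\begin{equation}\label{eq:fk}
\lambda(dz')=\W(dw')\varpi(x')dx',\quad \overline{q}_k(z,z')=\frac{\overline{f}(x'|x)}{\varpi(x')},\quad G_{\theta,k}(z,z')=\frac{g_{\theta,k}(x')\hp_\theta(x,w',x')}{\overline{f}(x'|x)}.
\end{equation}
The initial state $z_0$ is an additional point with position $x_0$.

\section{Methodology}\label{sec:method}

We describe the algorithms for a general model. It consists of a probability space $(\sZ,\lambda)$, a point $z_0\in\sZ$, positive transition densities $\overline{q}_k$ with respect to $\lambda$, and positive weights $G_{\theta,k}$. Put $q_{\theta,k}=\overline{q}_kG_{\theta,k}$ and $q_{\theta,T+1}=1$. The smoother is
$$
\pi_\theta(dz_{1:T})=\frac1{\cZ_\theta}\prod_{k=1}^Tq_{\theta,k}(z_{k-1},z_k)\lambda(dz_k).
$$
The posterior is $\Pi(d\theta)\propto\cZ_\theta\,\mathrm{pr}(\theta)d\theta$, and the joint target is $\overline{\Pi}(d\theta,dz)=\Pi(d\theta)\pi_\theta(dz)$. For the model \eqref{eq:fk} we absorb $\prod_kg_\theta(y_k|0)$ into $\mathrm{pr}$. By \eqref{eq:is}, $\Pi$ is then exactly the posterior of Section \ref{sec:problem}.

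\subsection{Conditional Particle Filter with Backward Sampling}

The following kernel $K_\theta$ leaves $\pi_\theta$ invariant. Apart from the choice of bridge and the fixed initial state, it is Algorithm 2 of \cite{AJ}.

\medskip\noindent\textbf{Algorithm 1.} Input: a path $z_{1:T}$.
\begin{enumerate}
\item Set $\xi_0^i=z_0$ and $\alpha_0^i=1$ for $i\leq N$.
\item For $k=1,\dots,T$, set $\xi_k^N=z_k$ and $\alpha_k^N=G_{\theta,k}(z_{k-1},z_k)$. Independently for $i<N$, choose a parent $j$ with probability proportional to $\alpha_{k-1}^j$, draw $\xi_k^i$ from $\overline{q}_k(\xi_{k-1}^j,\cdot)$, and set $\alpha_k^i=G_{\theta,k}(\xi_{k-1}^j,\xi_k^i)$.
\item For $k=T,\dots,1$, choose $j$ with probability proportional to $\alpha_k^j\,q_{\theta,k+1}(\xi_k^j,z'_{k+1})$ and set $z'_k=\xi_k^j$. Return $z'_{1:T}$.
\end{enumerate}

\subsection{Final Approach}

Fix a symmetric probability density on $\mathbb{R}^{d_\theta}$ with bounded support, and let $U$ denote a draw from it.

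\medskip\noindent\textbf{Algorithm 2.} Input: $(\theta,z)$.
\begin{enumerate}
\item Replace $z$ by a draw from $K_\theta(z,\cdot)$.
\item With probability $1/2$ keep $\theta$. Otherwise propose $\theta'=\theta+U/\sqrt{T}$. Reject it if $\theta'\notin\Theta$, and otherwise accept it with probability
$$
1\wedge\frac{\mathrm{pr}(\theta')\prod_kq_{\theta',k}(z_{k-1},z_k)}{\mathrm{pr}(\theta)\prod_kq_{\theta,k}(z_{k-1},z_k)}.
$$
\end{enumerate}
Call this kernel $P$. For the diffusion model one iteration costs $\mathcal{O}(NT/\Delta)$.

The \emph{ideal chain} runs Step 2 alone, with the two products replaced by $\cZ_{\theta'}$ and $\cZ_\theta$. It is the lazy random walk Metropolis algorithm with the exact likelihood, and in general it cannot be implemented. For $F\in L^2(\Pi)$ let $\mathsf{v}_{\mathrm{id}}(F)\in[0,\infty]$ be its asymptotic variance.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

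The function $V$ below may depend on $\theta$. The constants may not depend on $\theta$ or $k$.
\begin{itemize}
\item[(A1)] There are $V:\sZ\to[0,\infty)$, $a>0$, $0<\epsilon\leq\eta$ and $C_0\geq1$ such that $\phi=e^{\epsilon V}$ and $v=e^{\eta V}$ satisfy
\begin{align*}
\int q_{\theta,k}(z,z')\phi(z')\lambda(dz')&\leq C_0\phi(z),\\
\int q_{\theta,k}(z,z')\{1+G_{\theta,k}(z,z')\}^a\phi(z')^{1+a}v(z')\lambda(dz')&\leq C_0v(z).
\end{align*}
\item[(A2)] Put $\sZ_R=\{V\leq R\}$. For some $R_0>0$ we have $z_0\in\sZ_{R_0}$ and $\lambda(\sZ_{R_0})\geq1/C_0$. For each $R\geq R_0$ there is a $C_R\geq1$ such that $q_{\theta,k}$ and $G_{\theta,k}$ lie in $[1/C_R,C_R]$ on $\sZ_R\times\sZ_R$, and $q_{\theta,k}(z,z')\leq C_R\phi(z)$ on $\sZ\times\sZ_R$.
\item[(A3)] We have $a>1$, and $q_{\theta,k}$ is $\mathcal{C}^1$ in $\theta$. For some $p_1>2a/(a-1)$ and all $\theta,\theta'\in\Theta$,
$$
\int q_{\theta,k}(z,z')\,|\nabla_{\theta'}\log q_{\theta',k}(z,z')|^{p_1}v(z')\lambda(dz')\leq C_0v(z).
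$$
\end{itemize}

\subsubsection{Discussion of Assumptions}

Each assumption concerns a single transition. (A1) is a multiplicative drift condition of the type used for particle filters in \cite{W13}. Since $q=\overline{q}G$, it also asks for a moment of order $1+a$ of the weight under the proposal. (A2) requires two-sided bounds only on sublevel sets, and $C_R$ may grow arbitrarily fast. (A3) is a moment bound on the terms of the complete-data score
$$
H_\theta(z)=\sum_{k=1}^T\nabla_\theta\log q_{\theta,k}(z_{k-1},z_k).
$$
For bridges this is the type of functional that appears in the score identity of \cite{AJ}.

\subsection{Main Results}

\begin{theorem}\label{thm:general}
Assume (A1-2), and fix $N\geq2$ and $b\in(0,a)$. There is a $C<\infty$, depending only on $N$, $b$, the law of $U$ and the constants in the assumptions, for which the following hold for all $T,n\in\mathbb{N}$.
\begin{enumerate}
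\item[(i)] For every $\theta$ and every probability $\nu\ll\pi_\theta$,
$$
\chi^2(\nu K_\theta^n\,|\,\pi_\theta)\leq C\,T\,n^{-b}\,\|d\nu/d\pi_\theta\|_\infty^2.
$$
\item[(ii)] Assume also (A3). Let $(\theta_i,Z^i)_{i\geq0}$ be Algorithm 2 started from $\overline{\Pi}$. For every prior and every $F\in L^2(\Pi)$,
$$
n\Var\Big(\frac1n\sum_{i=1}^nF(\theta_i)\Big)\leq C\,\mathsf{v}_{\mathrm{id}}(F).
$$
If the ideal chain has spectral gap at least $\mathsf{g}>0$, then the bound in (i) also holds for $(P,\overline{\Pi})$, with $C$ depending on $\mathsf{g}$.
\item[(iii)] Assume also (A3). Along the stationary chain with kernel $K_\theta$, each coordinate of $n^{-1}\sum_{i=1}^nH_\theta(Z^i)$ has variance at most $CT/n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:diffusion}
Assume (D1-3). There is an $l_0$ such that, for $l\geq l_0$, the model \eqref{eq:fk} satisfies (A1-3) for every $a>1$, with constants independent of $T$ and $l$. Hence all conclusions of Theorem \ref{thm:general} hold for every $N\geq2$ and every $b>0$, with $C$ independent of $T$ and $l$.
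\end{theorem}

\begin{prop}\label{prop:sharp}
For each $a_0>0$ there is a time-homogeneous model that satisfies (A1-2) for all $a<a_0$, satisfies the integral bound in (A3) for all $p_1$, and has the following properties.
\begin{enumerate}
\item[(i)] At $\theta=0$, for all $N\geq 2$, $T$ and $n$, some probability $\nu\leq2\pi_0$ has
$$
\chi^2(\nu K_0^n\,|\,\pi_0)\geq\tfrac1{16}\min\{1,T(4Nn)^{-a_0}\}.
$$
\item[(ii)] Let $a_0<1$, $T=1$, $F(\theta)=\theta$ and $U$ be uniform on $(-1,1)$. Then $\mathsf{v}_{\mathrm{id}}(F)<\infty$, but for every $N$ the left side in Theorem \ref{thm:general}(ii) tends to infinity with $n$.
\end{enumerate}
\end{prop}

\subsection{Implication of Main Results}

For the purposes of random walk Metropolis, an iteration with two particles does the work of an exact likelihood evaluation, up to a constant factor. If the ideal chain has a spectral gap bounded below in $T$ and $l$, an effective sample of the parameter therefore costs $\mathcal{O}(T/\Delta)$. This is the order of the cost of simulating the hidden path once. The comparison itself needs no identifiability, concavity or asymptotic normality.

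With weights of tail index $1+a_0$, the number of iterations needed is $T^{1/a_0+o(1)}$ in the worst case. By Proposition \ref{prop:sharp}(i) the lower bound applies to $Nn$, so more particles do not reduce the total cost. This is why the tails of the bridge weight matter, and why we do not use the guided bridge of \cite{AJ} unchanged.

The results have the following limitations. They concern stationary or warm starts, and we do not bound the burn-in from an arbitrary path. The target is the Euler posterior at an arbitrarily fine level, and the discretization bias is not removed. Gaussian observations with unbounded data are not covered uniformly in $T$. The constants depend on $d$ and $N$ and have not been optimized, and we report no simulations.

\appendix
\section{Mathematical Results}\label{app}

\subsection{Structure}

Appendix \ref{app:forward} gives moment bounds for the forward pass. Appendix \ref{app:backward} shows that one backward pass controls updates of all blocks of the path at once. Appendix \ref{app:copies} joins blocks by exchanging pieces of two copies of the path, which gives the central estimate, Lemma \ref{lem:key}. The remaining parts prove the three results of Section \ref{sec:theory}.

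Through Appendix \ref{app:copies} we assume (A1-2) and drop $\theta$ from the notation. The constant $C$ may change from line to line and never depends on $T$ or on time indices. Until $R$ is fixed, $C$ is also independent of $R$, and $C(R)$ denotes a constant that may depend on it. For $Z\sim\pi$ put
$$
D_kf=\E[f(Z)|Z_{k:T}]-\E[f(Z)|Z_{k+1:T}],
$$
so that $\Var_\pi f=\sum_k\|D_kf\|_2^2$. Let $K^*$ be the adjoint of $K$ in $L^2(\pi)$, and put $\cD(h)=\|h\|_2^2-\|K^*h\|_2^2$. We do not use reversibility of $K$.

\subsection{Results for the Forward Pass}\label{app:forward}

Let $Q_k$ be the integral operator with kernel $q_k$. Put $\gamma_k=\delta_{z_0}Q_1\cdots Q_k$, $\beta_k=Q_{k+1}\cdots Q_T1$, $B_k=\|\beta_k/v\|_\infty$ and $\psi=\phi^{1+a}v$. Estimates of the next type are familiar from \cite{W13}.

\begin{lem}\label{lem:stab}
For $0\leq s<t\leq T$ we have $\gamma_s(\psi)B_t\leq C^{t-s}\cZ$.
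\end{lem}

\begin{proof}
Let $\mathsf{e}=\I_{\sZ_{R_0}}$ and $c(R)=1/(C_0C_R)$. By (A2), for every $R\geq R_0$,
\begin{equation}\label{eq:minor}
\gamma_k(\mathsf{e})\geq c(R)\gamma_{k-1}(\sZ_R),\qquad\lambda(\mathsf{e}\beta_{k-1})\geq c(R)\lambda(\I_{\sZ_R}\beta_k).
\end{equation}
We have $Q_k\psi\leq C_0v$ and $\phi\leq v$, and $v\leq e^{-\epsilon R}\psi$ off $\sZ_R$. For this proof choose $R$ with $C_0e^{-\epsilon R}\leq c(R_0)/2$. Splitting the integrals at $\sZ_R$ gives
$$
\gamma_k(\psi)\leq\tfrac12c(R_0)\gamma_{k-1}(\psi)+C_0e^{\eta R}\gamma_{k-1}(\sZ_R),\qquad B_{k-1}\leq\tfrac12c(R_0)B_k+C_R\lambda(\I_{\sZ_R}\beta_k).
$$
Divide these by $\gamma_k(\mathsf{e})$ and $\lambda(\mathsf{e}\beta_{k-1})$ respectively, and use \eqref{eq:minor} at $R_0$ and at $R$. Each of the ratios $\gamma_k(\psi)/\gamma_k(\mathsf{e})$ and $B_k/\lambda(\mathsf{e}\beta_k)$ is then at most a constant plus half of its predecessor in the recursion. The initial values are at most $\psi(z_0)$ and $C_0$, so both ratios are bounded. Finally, (A2) and \eqref{eq:minor} give $\cZ=\gamma_s(\beta_s)\geq\gamma_s(\mathsf{e})c(R_0)^{t-s}\lambda(\mathsf{e}\beta_t)$.
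\end{proof}

Run the forward pass with input $Z\sim\pi$. Place the reference at independent uniform indices $J_0,\dots,J_T$ instead of at $N$; this does not change $K$. Let $\Xi_k$ collect all positions and parent indices up to time $k$. Put
$$
\overline{\alpha}_k=\frac1N\sum_i\alpha_k^i,\qquad\widehat{\eta}_k(\varphi)=\frac{\sum_i\alpha_k^i\varphi(\xi_k^i)}{\sum_i\alpha_k^i},\qquad S_k=\overline{\alpha}_k\widehat{\eta}_k(\phi)\geq\overline{\alpha}_k.
$$
Let $\PP^{\mathrm{pf}}$ be the law of the ordinary particle filter, in which all $N$ particles are sampled. We use two standard facts. First, $\E^{\mathrm{pf}}[\widehat{\eta}_k(\varphi)\prod_{i\leq k}\overline{\alpha}_i]=\gamma_k(\varphi)$ for $\varphi\geq0$ \cite{DM}. Second, multiplying out the densities as in \cite{ADH} shows that $(\Xi_k,J_k,Z_{k+1:T})$ has law
\begin{equation}\label{eq:ext}
\frac1\cZ\,\PP^{\mathrm{pf}}(d\Xi_k)\Big(\prod_{i<k}\overline{\alpha}_i\Big)\frac{\alpha_k^j}{N}\prod_{i=k+1}^Tq_i(z_{i-1},z_i)\lambda(dz_i),\qquad z_k:=\xi_k^j.
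\end{equation}

\begin{lem}\label{lem:mom}
Suppose that $F_k\geq0$ satisfy $\int q_k(z,z')F_k(z,z')v(z')\lambda(dz')\leq C_0v(z)$. Then, for $0\leq s<t\leq T$,
$$
\E\Big[\widehat{\eta}_s(\phi^{1+a})\prod_{k=s+1}^tF_k(Z_{k-1},Z_k)\Big]\leq C^{t-s}.
$$
In particular, $\E\exp\{\epsilon\sum_{k=s+1}^tV(Z_k)\}\leq C^{t-s}$.
\end{lem}

\begin{proof}
In \eqref{eq:ext} with $k=s$, integrate out $z_T,\dots,z_{s+1}$ and sum over $j$. The expectation is at most
$$
\cZ^{-1}C_0^{t-s}B_t\,\E^{\mathrm{pf}}\Big[\widehat{\eta}_s(\phi^{1+a})\widehat{\eta}_s(v)\prod_{i\leq s}\overline{\alpha}_i\Big].
$$
Both $\phi^{1+a}$ and $v$ are increasing functions of $V$, so $\widehat{\eta}_s(\phi^{1+a})\widehat{\eta}_s(v)\leq\widehat{\eta}_s(\psi)$. Now apply Lemma \ref{lem:stab}. For the last claim take $F_k(z,z')=\phi(z')$ and use $\phi\geq1$.
\end{proof}

\subsection{Results for the Backward Pass}\label{app:backward}

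Set $\mathcal{A}_0=\sigma(Z)$. For $k\geq1$ set $\mathcal{A}_k=\sigma(\Xi_k,J_k,Z_{k+1:T})$ and $\mathcal{B}_k=\sigma(\Xi_k,Z_{k+1:T})$. Both $\mathcal{A}_{k-1}$ and $\mathcal{B}_k$ are contained in $\mathcal{A}_k$. By \eqref{eq:ext}, the backward step at time $k$ redraws $J_k$ from its conditional law given $\mathcal{B}_k$. It then discards the other particles at time $k$.

Given $h\in L^2(\pi)$, define $h_T=h(Z)$ and
$$
h_k'=\E[h_k|\mathcal{B}_k],\qquad h_{k-1}=\E[h_k'|\mathcal{A}_{k-1}],\qquad\delta_k^2=\|h_k-h_k'\|_2^2+\|h_k'-h_{k-1}\|_2^2.
$$
If $h$ is the density of the input, these are the successive densities of the state of the algorithm relative to \eqref{eq:ext}. Thus $h_0=K^*h$, and by linearity this holds for every $h$. Pythagoras' theorem gives $\sum_k\delta_k^2=\cD(h)$.

Put $u_r=\E[h_0|Z_{r:T}]$. For $i<r$, $Z_{r:T}$ is measurable for both $\mathcal{B}_i$ and $\mathcal{A}_{i-1}$. Hence also $u_r=\E[h_{r-1}|Z_{r:T}]$.

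The next proof treats a product of projections in the spirit of the detectability lemma \cite{AALV}. It then pins a second particle line, as in \cite{ALV}.

\begin{lem}\label{lem:block}
Let $R\geq R_0$, $0\leq s<t\leq T$ and $1\leq r\leq\max(s-1,1)$. Let $\mathsf{E}$ be the set of paths with $V(z_i)\leq R$ for $i\in\{s-1,s,t+1\}\cap\{1,\dots,T\}$. There are functions $\overline{u}$ and $M\geq1$ on $\sZ^T$, with $\overline{u}$ not depending on $z_{s+1:t}$, such that
$$
\pi(M^a)\leq C^{t-s},\qquad\pi\Big(\I_{\mathsf{E}}\frac{(u_r-\overline{u})^2}{M}\Big)\leq C(R)\,C^{t-s}\Big(\sum_{i=r}^t\delta_i\Big)^2.
$$
\end{lem}

\begin{proof}
Put $\varphi=h_{r-1}$. Since $h_t'$ is $\mathcal{B}_t$-measurable, the triangle inequality gives
\begin{equation}\label{eq:tri}
\E\Var(\varphi|\mathcal{B}_t)\leq\|h_{r-1}-h_t'\|_2^2\leq2\Big(\sum_{i=r}^t\delta_i\Big)^2.
\end{equation}
Twice the left side is the mean squared change in $\varphi$ when $J_t$ is redrawn given $\mathcal{B}_t$. We bound this from below.

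Keep only those new indices whose ancestral line avoids the reference at times $s+1,\dots,t$ and passes through $J_s$. There are $(N-1)^{t-s}$ possible index sequences for such a line. If its positions are $z'=z'_{s+1:t}$, the move changes $\varphi$ to $\varphi[z']$, the value obtained on replacing $Z_{s+1:t}$ by $z'$. Put $z'_s=Z_s$ and $z'_{t+1}=Z_{t+1}$.

On $\mathsf{E}$ the normalizing sum for $J_t$ is $\sum_j\alpha_t^jq_{t+1}(\xi_t^j,Z_{t+1})\leq C_RNS_t$. Multiplying the probabilities of the parent choices, the proposals and the final selection, we get
\begin{equation}\label{eq:line}
2\E\Var(\varphi|\mathcal{B}_t)\geq\frac{(N-1)^{t-s}}{C_RN^{t-s+1}}\,\E\Big[\I_{\mathsf{E}}\,\alpha_s^{J_s}\int(\varphi-\varphi[z'])^2\prod_{k=s+1}^{t+1}q_k(z'_{k-1},z'_k)\,\E^{z'}\Big[\frac1{\mathsf{S}}\Big]\lambda^{\otimes(t-s)}(dz')\Big].
\end{equation}
Here $\mathsf{S}=\overline{\alpha}_s\cdots\overline{\alpha}_{t-1}S_t$. The expectation $\E^{z'}$ is conditional on $\mathcal{A}_s$, with two lines pinned to $Z$ and $z'$ and the other $N-2$ particles sampled as usual.

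Abbreviate $G_k(Z_{k-1},Z_k)$ to $G_k$. Under $\E^{z'}$, given the past, an unpinned particle has $\alpha_k^i\phi(\xi_k^i)$ of mean $\widehat{\eta}_{k-1}(Q_k\phi)\leq C_0S_{k-1}/\overline{\alpha}_{k-1}$. Therefore
$$
\E^{z'}[\overline{\alpha}_{k-1}S_k\,|\,\Xi_{k-1}]\leq\{G_k\phi(Z_k)+G_k(z'_{k-1},z'_k)\phi(z'_k)+C_0\}S_{k-1}.
$$
Restrict $z'$ to $\sZ_{R_0}^{t-s}$. Only the two end transitions of this line involve $R$. Iterating the last display shows that, on $\mathsf{E}$,
$$
\E^{z'}[\mathsf{S}]\leq C(R)C^{t-s}M',\qquad M':=S_s\prod_{k=s+1}^t(1+G_k)\phi(Z_k).
$$
Similarly, $\alpha_s^{J_s}\prod_kq_k(z'_{k-1},z'_k)\geq C_R^{-3}C_{R_0}^{-(t-s)}$ on $\mathsf{E}$.

Let $\overline{\varphi}$ be the average of $\varphi[z']$ under $\lambda^{\otimes(t-s)}$ conditioned on $\sZ_{R_0}^{t-s}$. Apply Jensen's inequality in \eqref{eq:line} to $1/\mathsf{S}$ and to the square. With \eqref{eq:tri} this gives
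\begin{equation}\label{eq:pre}
\E\big[\I_{\mathsf{E}}(\varphi-\overline{\varphi})^2/M'\big]\leq C(R)C^{t-s}\Big(\sum_{i=r}^t\delta_i\Big)^2.
\end{equation}

Define $\overline{u}=\E[\overline{\varphi}|Z_{r:T}]$ on $\mathsf{E}$, and $\overline{u}=0$ elsewhere. If $r=1$, then $\overline{\varphi}$ is already a function of the path outside the block. If $r\geq2$, then $r<s$, and the law of $(\Xi_{r-1},J_{r-1})$ given $Z_{r:T}$ depends only on $Z_r$. In both cases $\overline{u}$ does not depend on $z_{s+1:t}$.

With $s'=\max(s-1,0)$, define
$$
M=\E[\widehat{\eta}_{s'}(\phi)|Z_{r:T}]\prod_{k=s'+1}^t(1+G_k)\phi(Z_k).
$$
The product and the event $\mathsf{E}$ are determined by $Z_{r:T}$. We have $S_0=\phi(z_0)$, and $\E[S_s|\mathcal{A}_{s-1}]\leq G_s\phi(Z_s)+C_0\widehat{\eta}_{s-1}(\phi)$ for $s\geq1$. It follows that $\E[M'|Z_{r:T}]\leq CM$. By the conditional Cauchy--Schwarz inequality, $\overline{u}$ is well defined and
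$$
(u_r-\overline{u})^2\leq CM\,\E[(\varphi-\overline{\varphi})^2/M'\,|\,Z_{r:T}]\quad\text{on }\mathsf{E}.
$$
Together with \eqref{eq:pre}, this proves the second bound.

Since $\phi\geq1$, we have $\E[\widehat{\eta}_{s'}(\phi)|Z_{r:T}]^a\leq\E[\widehat{\eta}_{s'}(\phi^{1+a})|Z_{r:T}]$. The first bound follows from Lemma \ref{lem:mom} with $F_k(z,z')=(1+G_k(z,z'))^a\phi(z')^a$.
\end{proof}

\subsection{Results for Two Copies of the Smoother}\label{app:copies}

Exchanging parts of two copies is a device from the study of Gibbs measures \cite{vdB}. Two-copy arguments for filters appear in \cite{KlV}.

Fix $k\in\{1,\dots,T\}$ and $R\geq R_0$. Let $Z\sim\pi$ and put $Z'_{k+1:T}=Z_{k+1:T}$. Given $Z_{k+1:T}$, let $Z'_{1:k}$ be an independent copy of $Z_{1:k}$. Define $\zeta^t=(Z'_{1:t},Z_{t+1:T})$. Thus $\zeta^0=Z$, and $\zeta^t=Z'$ for $t\geq k$.

Call $t$ \emph{calm} if $t\in\{0,T\}$, or if both paths are in $\sZ_R$ at times $t-1$, $t$ and $t+1$. Put $\mathsf{q}_t=q_{t+1}(Z_t,Z_{t+1})q_{t+1}(Z'_t,Z'_{t+1})$. Given the paths, mark each calm $t\in\{1,\dots,k-1\}$ independently with probability $C_R^{-2}/\mathsf{q}_t\in[C_R^{-4},1]$. Let $\tau$ be the largest marked time, with $\tau=0$ if there is none.

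\begin{lem}\label{lem:swap}
There are numbers $\varepsilon_R$, tending to $0$ as $R\to\infty$, such that the following hold.
\begin{enumerate}
\item[(i)] Among $j$ given consecutive times in $\{1,\dots,T-1\}$, at least half fail to be calm with probability at most $\varepsilon_R^j$. Moreover, $\PP(k-\tau>j)\leq\varepsilon_R^j+(1-C_R^{-4})^{j/2}$.
\item[(ii)] $\zeta^\tau$ has law $\pi$. For $\varphi\geq0$ and every $t$, $\E[\varphi(\zeta^t)\I_{\{t\text{ calm}\}}]\leq C_R^4\pi(\varphi)$.
\item[(iii)] For $f\in L^1(\pi)$ put $f_r=\E[f(Z)|Z_{r:T}]$, and put $r(\tau)=\max(\tau-1,1)$. Then
$$
D_kf=\E[f(\zeta^\tau)-f(Z')|Z_{k:T}]=\E[f_{r(\tau)}(\zeta^\tau)-f_{r(\tau)}(Z')|Z_{k:T}].
$$
\end{enumerate}
\end{lem}

\begin{proof}
(i) A visit outside $\sZ_R$ prevents at most three times from being calm. On the event in question, one of the paths therefore has $\sum V\geq jR/12$ over a fixed interval of length at most $3j$. Both paths have law $\pi$. By Lemma \ref{lem:mom} the probability is at most $2C^{3j}e^{-\epsilon jR/12}$. The bound for $\tau$ follows by considering the times $k-j,\dots,k-1$.

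(ii) The density of the pair is $\prod_{t=0}^k\mathsf{q}_t$ times a function of $Z_{k+1:T}$. For $1\leq t<k$, consider the exchange of $Z_{1:t}$ and $Z'_{1:t}$. It preserves the set of calm times and every factor except $\mathsf{q}_t$. If $t$ is calm, it changes $\mathsf{q}_t$ by a factor of at most $C_R^4$. This gives the inequality, which is immediate for the other values of $t$.

In the density restricted to $\{\tau=t\}$, the marking probability cancels $\mathsf{q}_t$. That restricted law is therefore invariant under the exchange. Summing over $t$ shows that $\zeta^\tau\sim\pi$.

(iii) By construction, $D_kf=\E[f(Z)-f(Z')|Z_{k:T}]$. The exchange leaves $Z_{k:T}$ fixed, so the invariance just proved gives the first formula. The event $\{\tau=t\}$ depends on the paths only through their coordinates from $r(t)$ onwards. Given those coordinates, the past of each path has its conditional law under $\pi$. On this event we may thus replace $f$ by $f_{r(t)}$ before making the exchange, which gives the second formula.
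\end{proof}

\begin{lem}\label{lem:add}
Let $2\leq p<p_1$. Let $f=\Phi(\sum_j\Lambda_j(z_{j-1},z_j))$, where $\Phi$ is $1$-Lipschitz and $\|\Lambda_j\|_{L^{p_1}(\pi)}\leq\mathsf{k}$ for all $j$. Then $\sum_k\|D_kf\|_p^2\leq CT\mathsf{k}^2$.
\end{lem}

\begin{proof}
Fix $R$ with $\varepsilon_R\leq1/2$. The paths $\zeta^\tau$ and $Z'$ differ only at times $\tau+1,\dots,k$, and both have law $\pi$. Lemma \ref{lem:swap} and H\"older's inequality give
$$
\|D_kf\|_p\leq\sum_{j\leq k+1}2\mathsf{k}\,\PP(\tau<j)^{1/p-1/p_1}\leq C\mathsf{k}.\qedhere
$$
\end{proof}

\begin{lem}\label{lem:key}
Let $0<b<a$ and $\varsigma=2b/(1+b)$. For every $h\in L^2(\pi)$ there are random variables $\Gamma_k$ such that
$$
D_k(K^*h)=\E[\Gamma_k|Z_{k:T}],\qquad|\Gamma_k|\leq2\|h\|_\infty,\qquad\sum_{k=1}^T\|\Gamma_k\|_\varsigma^2\leq C\,\cD(h).
$$
\end{lem}

\begin{proof}
Take $\Gamma_k=u_{r(\tau)}(\zeta^\tau)-u_{r(\tau)}(Z')$, with $R$ to be chosen. The first property is Lemma \ref{lem:swap}(iii). The second holds because $K^*$ is a contraction of $L^\infty$.

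For $t_0\leq s<k$ and $s<t\leq T$, let $\Omega=\Omega(t_0,s,t)$ be the event that $\tau=t_0$ and that $s,t$ are consecutive calm times. Telescope from $\tau$ to the first calm time that is at least $k$. With $r=r(t_0)$, this gives
\begin{equation}\label{eq:tele}
\Gamma_k=\sum_{t_0,s,t}\I_\Omega\{u_r(\zeta^s)-u_r(\zeta^t)\}.
\end{equation}
Take $\mathsf{E}$, $\overline{u}$ and $M$ from Lemma \ref{lem:block}. On $\Omega$, the paths $\zeta^s$ and $\zeta^t$ lie in $\mathsf{E}$ and agree outside $\{s+1,\dots,t\}$. So $\overline{u}$ takes the same value on both, and may be subtracted from $u_r$.

Let $\zeta$ be either path, and put $\vartheta=(1/b-1/a)/2>0$. Then $1/\varsigma=1/2+1/(2a)+\vartheta$. H\"older's inequality, Lemma \ref{lem:swap}(ii) and Lemma \ref{lem:block} give
\begin{align*}
\|\I_\Omega(u_r-\overline{u})(\zeta)\|_\varsigma&\leq\Big\|\I_\Omega\frac{u_r-\overline{u}}{\sqrt{M}}(\zeta)\Big\|_2\,\big\|\I_\Omega\sqrt{M(\zeta)}\big\|_{2a}\,\PP(\Omega)^\vartheta\\
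&\leq C(R)\,C_1^{t-s}\,\PP(\Omega)^\vartheta\sum_{i=r}^t\delta_i,
\end{align*}
where $C_1$ does not depend on $R$. By Lemma \ref{lem:swap}(i),
$$
\PP(\Omega)\leq\PP(\tau=t_0)^{1/2}\varepsilon_R^{(t-s-1)/2}.
$$
Now fix $R$ so that $\varepsilon_R\leq1/2$ and $C_1\varepsilon_R^{\vartheta/2}\leq1/2$. Put $j=(k-t_0)+(t-s)$. For some $\rho\in(0,1)$, the norm above is then at most $C\rho^j\sum_{i=r}^t\delta_i$.

Define $\overline{\delta}_k^{\,2}=\sum_i\rho^{|i-k|}\delta_i^2$. Every $i\in\{r,\dots,t\}$ has $|i-k|\leq j$, so the norm is at most $C(2j+1)\rho^{j/2}\overline{\delta}_k$. At most $j^2$ triples $(t_0,s,t)$ have a given value of $j$. Apply the triangle inequality for $\|\cdot\|_\varsigma^{\min(1,\varsigma)}$ in \eqref{eq:tele} to obtain $\|\Gamma_k\|_\varsigma\leq C\overline{\delta}_k$. Finally, $\sum_k\overline{\delta}_k^{\,2}\leq C\sum_i\delta_i^2=C\cD(h)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

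We first record a version of the resolvent argument of \cite{KV}.

\begin{lem}\label{lem:var}
Let $(Y_i)$ be a stationary Markov chain with kernel $P$, and let $f$ be centred with $\|f\|_2\leq\mathsf{k}$. Suppose that
$$
|\langle f,P^*h\rangle|\leq\mathsf{k}\,(\|h\|_2^2-\|P^*h\|_2^2)^{1/2}\quad\text{for all }h\in L^2.
$$
Then $\|\sum_{i=1}^nf(Y_i)\|_2\leq12\mathsf{k}\sqrt{n}$.
\end{lem}

\begin{proof}
Put $\omega=1-1/n$ and solve $h=f+\omega P^*h$. Set $y^2=\|h\|_2^2-\omega^2\|P^*h\|_2^2$. Then $y^2\geq\|h\|_2^2-\|P^*h\|_2^2$ and $y^2\geq\|P^*h\|_2^2/n$. Also
$$
y^2=\|f\|_2^2+2\omega\langle f,P^*h\rangle\leq\mathsf{k}^2+2\mathsf{k}y,
$$
so $y\leq3\mathsf{k}$. Sum $f=h-P^*h+P^*h/n$ along the time-reversed chain. The result is a martingale of norm at most $y\sqrt{n}$, plus a remainder of norm at most $3\|P^*h\|_2\leq3y\sqrt{n}$.
\end{proof}

\begin{proof}[Proof of (i)]
Let $\|h\|_\infty\leq1$. Lemma \ref{lem:key} and H\"older's inequality for sums give
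\begin{equation}\label{eq:nash}
\Var_\pi(K^*h)\leq\sum_k\E\Gamma_k^2\leq4\sum_k\|\Gamma_k\|_\varsigma^\varsigma\leq C\,T^{1/(1+b)}\cD(h)^{b/(1+b)}.
\end{equation}
This is an inequality of Nash type, which we iterate as in \cite{Lig}. The numbers $y_n=\Var_\pi((K^*)^nh)/T\leq1$ satisfy $y_{n+1}^{1+1/b}\leq C(y_n-y_{n+1})$. Treating the cases $y_{n+1}\leq y_n/2$ and $y_{n+1}>y_n/2$ separately gives $y_{n+1}^{-1/b}-y_n^{-1/b}\geq1/C$ whenever $y_{n+1}>0$. Hence $y_n\leq Cn^{-b}$. Apply this to a multiple of $d\nu/d\pi$.
\end{proof}

\begin{proof}[Proof of (iii)]
Choose $p\in(2a/(a-1),p_1)$. Apply Lemma \ref{lem:key} with exponent $p/(p-2)<a$, for which $\varsigma=p/(p-1)$. For $f$ as in Lemma \ref{lem:add} we have $\Cov_\pi(f,K^*h)=\sum_k\E[\Gamma_kD_kf]$. Hence
\begin{equation}\label{eq:master}
\Var_\pi f\leq CT\mathsf{k}^2,\qquad\Cov_\pi(f,K^*h)^2\leq CT\mathsf{k}^2\,\cD(h).
\end{equation}
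By (A3) and Lemma \ref{lem:mom} with $t=s+1$,
\begin{equation}\label{eq:scoremom}
\|\nabla_{\theta'}\log q_{\theta',k}\|_{L^{p_1}(\pi_\theta)}\leq C\quad\text{for all }\theta,\theta',k.
\end{equation}
Thus \eqref{eq:master} applies to each coordinate of $H_\theta$ with $\mathsf{k}=C$, and Lemma \ref{lem:var} gives the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: nearby smoothers overlap.} Let $\theta'\in\Theta$ be a possible proposal from $\theta$, so that $|\theta'-\theta|\leq C/\sqrt{T}$. Put $\Lambda=\sum_k\log(q_{\theta',k}/q_{\theta,k})$ and $\theta(u)=\theta+u(\theta'-\theta)$. By \eqref{eq:scoremom}, each term of $\Lambda$ has $L^{p_1}$ norm at most $C/\sqrt{T}$ under every $\pi_{\theta(u)}$. By the first bound in \eqref{eq:master},
$$
\mathrm{KL}(\pi_\theta|\pi_{\theta'})+\mathrm{KL}(\pi_{\theta'}|\pi_\theta)=\pi_{\theta'}(\Lambda)-\pi_\theta(\Lambda)=\int_0^1\Cov_{\pi_{\theta(u)}}\big(\Lambda,(\theta'-\theta)^\top H_{\theta(u)}\big)du\leq C.
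$$
To justify the second equality, note that for fixed $T$ the constants $\cZ_{\theta(u)}$ are bounded above and below, by (A1-2). The second moments of $\Lambda$ and $H_{\theta(u)}$ are also bounded in $u$. Fubini's theorem therefore shows that $\cZ_{\theta(u)}$ and $\cZ_{\theta(u)}\pi_{\theta(u)}(\Lambda)$ are absolutely continuous in $u$, with derivatives obtained under the integral sign.

The inequality $\int\min(d\pi,d\pi')\geq\frac12e^{-\mathrm{KL}(\pi|\pi')}$ \cite[Lemma 2.6]{Tsy} now shows that the mass $\mathsf{o}$ of $\pi_\theta\wedge\pi_{\theta'}$ is at least $1/C$.

\emph{Step 2: comparison of Dirichlet forms.} Let $\mathsf{M}$ be the kernel of Step 2 of Algorithm 2. Write $\mathcal{E}_{\mathsf{M}}$ and $\mathcal{E}_{\mathrm{id}}$ for the Dirichlet forms of $\mathsf{M}$ and the ideal chain. For $h\in L^2(\overline{\Pi})$ put $\widetilde{h}_\theta=K_\theta^*h(\theta,\cdot)$ and $\overline{h}(\theta)=\pi_\theta(\widetilde{h}_\theta)$. Let $\cD_\theta$ be the value of $\cD(h(\theta,\cdot))$ for the kernel $K_\theta$.

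We have $P^*h=\mathsf{M}\widetilde{h}$. Since $\mathsf{M}$ is reversible and lazy, its spectrum lies in $[0,1]$. Therefore
\begin{equation}\label{eq:joint}
\overline{\cD}:=\|h\|_2^2-\|P^*h\|_2^2\geq\int\cD_\theta\,\Pi(d\theta)+\mathcal{E}_{\mathsf{M}}(\widetilde{h}),\qquad\|\widetilde{h}-P^*h\|_2^2\leq\mathcal{E}_{\mathsf{M}}(\widetilde{h}).
\end{equation}
Let $\mathsf{J}(d\theta,d\theta')$ be the stationary measure of accepted moves of the ideal chain. It is symmetric and its marginals are at most $\Pi$. Because $\min(xy,x'y')\geq\min(x,x')\min(y,y')$ for nonnegative numbers,
$$
\mathcal{E}_{\mathsf{M}}(\widetilde{h})\geq\frac12\int\mathsf{J}(d\theta,d\theta')\int(\widetilde{h}_\theta-\widetilde{h}_{\theta'})^2\,d(\pi_\theta\wedge\pi_{\theta'}).
$$
With $f=1\wedge(d\pi_{\theta'}/d\pi_\theta)$ and $f'=1\wedge(d\pi_\theta/d\pi_{\theta'})$, we have the identity
$$
\mathsf{o}\{\overline{h}(\theta)-\overline{h}(\theta')\}=\int(\widetilde{h}_\theta-\widetilde{h}_{\theta'})\,d(\pi_\theta\wedge\pi_{\theta'})-\Cov_{\pi_\theta}(f,\widetilde{h}_\theta)+\Cov_{\pi_{\theta'}}(f',\widetilde{h}_{\theta'}).
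$$
Both $f$ and $f'$ are $1$-Lipschitz functions of $\Lambda$. By \eqref{eq:master} with $\mathsf{k}=C/\sqrt{T}$, the squared covariances are at most $C\cD_\theta$ and $C\cD_{\theta'}$. Square the identity, integrate against $\mathsf{J}$, and use Step 1 and \eqref{eq:joint}. This yields
\begin{equation}\label{eq:comp}
\mathcal{E}_{\mathrm{id}}(\overline{h})\leq C\,\overline{\cD}.
\end{equation}

\emph{Step 3: conclusion.} Let $F$ be centred, with spectral measure $e_F$ for the ideal chain. This measure is carried by $[0,1]$, and $\mathsf{v}_{\mathrm{id}}(F)=\int\frac{1+x}{1-x}e_F(dx)$. We may assume this is finite. Then $\|F\|_2^2\leq\mathsf{v}_{\mathrm{id}}(F)$ and
$$
\langle F,\widetilde{h}\rangle^2=\langle F,\overline{h}\rangle^2\leq\mathsf{v}_{\mathrm{id}}(F)\,\mathcal{E}_{\mathrm{id}}(\overline{h}).
$$
By \eqref{eq:joint} and \eqref{eq:comp}, $\langle F,P^*h\rangle^2\leq C\mathsf{v}_{\mathrm{id}}(F)\overline{\cD}$. Lemma \ref{lem:var} gives the variance bound.

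Finally, suppose that the ideal chain has gap at least $\mathsf{g}$, and let $\|h\|_\infty\leq1$. By \eqref{eq:nash}, Jensen's inequality and \eqref{eq:comp},
$$
\Var(P^*h)\leq\int\Var_{\pi_\theta}(\widetilde{h}_\theta)\,\Pi(d\theta)+\Var_\Pi(\overline{h})\leq CT^{1/(1+b)}\overline{\cD}^{\,b/(1+b)}+C\overline{\cD}/\mathsf{g}.
$$
Since $\overline{\cD}\leq1$, this has the form \eqref{eq:nash}, and the iteration in the proof of (i) applies.
\end{proof}

\subsection{Results for the Bridge}

We now assume (D1-3). Constants are independent of $\theta$ and $l$. Write $\mu_j=\mu_\theta(X_j)$, $\Sigma_j=\Sigma_\theta(X_j)$, $A_j=\Sigma_j^{-1}$ and $Y_j=X_j-x'$. Let $\mathsf{n}(\cdot;\Sigma)$ be the centred Gaussian density with covariance $\Sigma$. The step \eqref{eq:dg} has density
$$
\mathsf{n}(X_{j+1}-X_j;\Sigma_j\Delta)\,\mathsf{n}(Y_{j+1};\Sigma_j\st_{j+1})/\mathsf{n}(Y_j;\Sigma_j\st_j).
$$
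Divide the Euler densities by these and collect terms. With $i=i_m$, we obtain
\begin{align}
\hp_m&=(2\pi)^{-d/2}2^{md/2}(\det\Sigma_{L-1})^{-1/2}\exp\Big(-\frac{Y_i^\top A_iY_i}{2\st_i}+\ell_m\Big),\label{eq:pm}\\
\ell_m&=\sum_{j=i}^{L-1}\mu_j^\top A_j\big(X_{j+1}-X_j-\tfrac12\mu_j\Delta\big)-\sum_{j=i+1}^{L-1}\frac{Y_j^\top(A_j-A_{j-1})Y_j}{2\st_j}.\label{eq:ell}
\end{align}
We use Burkholder's inequality in the form $\|\sum_j\xi_j\|_r\leq Cr(\sum_j\|\xi_j\|_r^2)^{1/2}$, for martingale differences $\xi_j$ and $r\geq2$.

By \eqref{eq:phat}, $\hp$ is a function of the path $X_{0:L}$. It can therefore be evaluated on the Euler chain, with $x'=X_L$.

\begin{lem}\label{lem:weight}
For every $a>0$ there is a $C(a)$ such that $\E_x[\hp^{\,a}]\leq C(a)e^{|x|}$.
\end{lem}

\begin{proof}
Put $\varrho=1+|x|$. Write $\xi\lesssim u$ if $\|\xi\|_r\leq(Cr\varrho)^Cu$ for all $r\geq2$. By H\"older's inequality such bounds may be multiplied.

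Since $\sigma$ is bounded, Burkholder's and Gronwall's inequalities give $X_j\lesssim1$ and $X_j-X_i\lesssim\sqrt{(j-i)\Delta}$. By Taylor's formula $A_j-A_{j-1}\lesssim\sqrt{\Delta}$, and its conditional mean given the past is $\lesssim\Delta$. Hence, for adapted $\Phi_j\lesssim u$,
\begin{equation}\label{eq:si}
\sum_{j=i+1}^{i'}\Phi_{j-1}(A_j-A_{j-1})\lesssim u\sqrt{(i'-i)\Delta}.
\end{equation}

The first sum in \eqref{eq:ell} is a martingale plus $\frac12\sum_j\mu_j^\top A_j\mu_j\Delta$, so it is $\lesssim2^{-m/2}$. Split the second sum into the pieces $i_{m'}<j\leq i_{m'+1}$, for $m\leq m'<l$. On such a piece $\st_j\geq2^{-m'-1}$ and $Y_{j-1},Y_j\lesssim2^{-m'/2}$. Replacing $Y_j$ by $Y_{j-1}$ changes each term by $\lesssim\Delta2^{m'/2}$, and so changes the piece by $\lesssim2^{-m'/2}$. Next write
$$
Y_{j-1}=(X_{j-1}-X_{i_{m'}})+(X_{i_{m'}}-X_L).
$$
Both brackets are $\lesssim2^{-m'/2}$. The first is adapted. The second does not depend on $j$, so its coordinates can be taken outside the sum. By \eqref{eq:si} the piece is $\lesssim2^{-m'/2}$. Summing over $m'$ gives $\ell_m\lesssim2^{-m/2}$.

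Put $\mathsf{b}_m=C\,m!\,2^{md/2}$ with $C$ large. Since $\hp\leq\hp_m/c_m$, formula \eqref{eq:pm} gives $\hp\leq\mathsf{b}_m$ on $\{\ell_m\leq1\}$. Moreover $\hp\leq\mathsf{b}_l$ always, because $\hp_l$ is the density of a single Euler step. Markov's inequality with $r=m$ gives
$$
\PP_x(\hp>\mathsf{b}_m)\leq\{(Cm\varrho)^C2^{-m/2}\}^m\leq2^{-m^2/4}\quad\text{for }m\geq m_0:=\lceil C'\log(2\varrho)\rceil,
$$
where $C'$ is a large constant. Consequently
$$
\E_x[\hp^{\,a}]\leq\mathsf{b}_{m_0}^a+\sum_{m\geq m_0}\mathsf{b}_{m+1}^a2^{-m^2/4}.
$$
The series is bounded by a constant depending on $a$, and $\log\mathsf{b}_{m_0}\leq C\log^2(2\varrho)$. The claim follows.
\end{proof}

\begin{lem}\label{lem:reg}
For every $r\geq1$ there is a $C(r)$ such that
$$
\big\||\log\hp_\theta(x,\cdot,x')|+|\nabla_{\theta,x}\log\hp_\theta(x,\cdot,x')|\big\|_{L^r(\W)}\leq C(r)(1+|x|+|x'|)^C.
$$
\end{lem}

\begin{proof}
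Condition on the index $m$ and put $\varrho=2^m(1+|x|+|x'|)$. In this proof $\xi\lesssim u$ means that $\|\xi\|_r\leq C(r)\varrho^Cu$ for all $r\geq2$. Let $\partial$ be the total derivative in one coordinate of $(\theta,x)$, with $(w,x')$ fixed. Set $\mathbf{Y}_j=(Y_j,\partial Y_j)$ and $\mathbf{A}_j=(A_j,\partial A_j)$.

For $j\leq i_m$, Burkholder's and Gronwall's inequalities, applied to \eqref{eq:euler} and its derivative, give $\mathbf{Y}_j\lesssim1$. For $i_m\leq j\leq L-2$, the recursion \eqref{eq:dg} reads
$$
\frac{Y_{j+1}}{\st_{j+1}}=\frac{Y_j}{\st_j}+\frac{\sigma_\theta(X_j)\omega_j}{\sqrt{\st_j\st_{j+1}}}.
$$
So from time $i_m$ onwards $\mathbf{P}_j=\mathbf{Y}_j/\st_j$ is a martingale. Its increments are bounded by $C(1+\st_j|\mathbf{P}_j|)|\omega_j|/\sqrt{\st_j\st_{j+1}}$. We have $\st_j\leq2\st_{j+1}$ and $\Delta/(\st_j\st_{j+1})=1/\st_{j+1}-1/\st_j$. Burkholder's inequality therefore gives
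$$
\|\mathbf{P}_j\|_r^2\leq C(r)\Big(\|\mathbf{P}_{i_m}\|_r^2+\frac1{\st_j}+\Delta\sum_{i_m\leq i<j}\|\mathbf{P}_i\|_r^2\Big).
$$
Apply Gronwall's inequality and absorb powers of $2^m$ into $\varrho$. This gives the first bound below. The recursions and $\mathbf{Y}_L=0$ give the other two. For all $j<L$,
\begin{equation}\label{eq:incr}
\mathbf{Y}_j\lesssim\sqrt{\st_j},\qquad\mathbf{Y}_{j+1}-\mathbf{Y}_j\lesssim\sqrt{\Delta},\qquad\E[\mathbf{Y}_{j+1}-\mathbf{Y}_j|\omega_{0:j-1}]\lesssim\Delta/\sqrt{\st_j}.
\end{equation}
By (D1), $\mathbf{A}_j$ is a function of $\mathbf{Y}_j$ whose first two derivatives grow at most linearly. By Taylor's formula the last two bounds in \eqref{eq:incr} also hold for $\mathbf{A}_j$.

Now $\sum_{j<L}\Delta/\sqrt{\st_j}\leq2$. Splitting each increment into its conditional mean and a martingale difference, we see that any sum of increments of $\mathbf{Y}$ or $\mathbf{A}$ with adapted coefficients $\lesssim1$ is itself $\lesssim1$. The first sum in \eqref{eq:ell} and its derivative have this form, up to terms that are each $\lesssim\Delta$. The second sum and its derivative have this form once $\mathbf{Y}_j$ is replaced by $\mathbf{Y}_{j-1}$, which changes each term by $\lesssim\Delta/\sqrt{\st_j}$.

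By \eqref{eq:pm} and \eqref{eq:incr} it follows that, uniformly in $m'\in\{0,\dots,l\}$,
$$
\xi_{m'}:=|\log(2^{-m'd/2}\hp_{m'})|+|\partial\log\hp_{m'}|\lesssim1.
$$
Put $\xi=1+\max_{m'}\xi_{m'}/\sqrt{1+m'}$. Bounding the $r$th power of the maximum by a sum, for $r\geq3$, shows that $\xi\lesssim1$.

It remains to pass to the mixture. We have $c_0\geq1/e$ and $c_{m'}/c_0\leq2^{1-m'}$. Hence
$$
e^{-1-\xi}\leq\frac1\hp\leq\sum_{m'}2^{1-m'}e^{\xi\sqrt{1+m'}}\leq e^{C\xi^2}.
$$
Also, $\partial\log\hp$ is the average of the $\partial\log\hp_{m'}$ with probabilities
$$
\frac{c_{m'}\hp}{\hp_{m'}}\leq\frac{c_{m'}\hp_0}{c_0\hp_{m'}}\leq2^{1-m'}e^{2\xi\sqrt{1+m'}}.
$$
These are at most $2^{-m'/2}$ once $m'\geq C\xi^2$, so $|\partial\log\hp|\leq C\xi^2$. Thus $\log\hp$ and $\partial\log\hp$ are $\lesssim1$. Finally we average over $m$. Since $c_m\leq1/m!$, every moment of $2^m$ is bounded uniformly in $l$.
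\end{proof}

\subsection{Proof of Theorem \ref{thm:diffusion}}

\begin{proof}
\emph{Step 1: the Lyapunov function.} For $z'=(w',x')$ define
$$
\Upsilon(z')=1+\sup_xe^{-|x|}\big\{\hp_\theta(x,z')+|\log\hp_\theta(x,z')|\big\},\qquad V(z')=|x'|^2+\log\Upsilon(z'),
$$
and put $V(z_0)=|x_0|^2$. On a unit cube, Morrey's inequality gives $\sup|u|^{d+1}\leq C\int(|u|+|\nabla u|)^{d+1}$. Apply it to $u=\hp^{\,1/(d+1)}$ and $u=\log\hp$, and sum over cubes, to get
$$
\Upsilon\leq C\int e^{-|x|}(1+\hp)(1+|\log\hp|+|\nabla_x\log\hp|)^{d+1}dx.
$$
By \eqref{eq:is} and Lemma \ref{lem:weight}, $\lambda(\hp(x,\cdot)^2)\leq C\E_x[\hp]\leq Ce^{|x|}$. The Cauchy--Schwarz inequality and Lemma \ref{lem:reg} then give
\begin{equation}\label{eq:ups}
\lambda(\Upsilon)\leq C\int e^{-|x|/2}(1+|x|)^Cdx\leq C.
\end{equation}
In particular $V$ is finite outside a $\lambda$-null set, which we ignore.

\emph{Step 2: drift of the Euler chain.} By (D1-2), for $l\geq l_0$ with $l_0$ large,
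$$
|x+\mu_\theta(x)\Delta|^2\leq(1-c\Delta)|x|^2+C\Delta.
$$
For small $s$, a Gaussian vector $\xi$ with mean $y$ and covariance $\Sigma_\theta(x)\Delta$ satisfies
$$
\E e^{s|\xi|^2}\leq(1-Cs\Delta)^{-d/2}\exp\{s|y|^2/(1-Cs\Delta)\}.
$$
So there is an $s_0>0$ such that $\E[e^{s|X_{j+1}|^2}|X_j]\leq\exp\{C\Delta+s(1-c\Delta/2)|X_j|^2\}$ for $0<s\leq s_0$. Iterating, with $\kappa=e^{-c/2}$,
\begin{equation}\label{eq:drift}
\E_x[e^{s|X_L|^2}]\leq Ce^{\kappa s|x|^2},\qquad0<s\leq s_0.
\end{equation}

\emph{Step 3: (A1) and (A3).} Fix $a>1$ and $p_1>2a/(a-1)$. Put $s_1=\min(s_0/5,1/4)$ and $\kappa'=(1+\kappa)/2$. Let $0<s\leq s_1$; constants may now depend on $(a,p_1,s)$. Fix $z$ with position $x$, and put $\Psi=(1+|\nabla_{\theta'}\log q_{\theta',k}(z,\cdot)|)^{p_1}$. By the Cauchy--Schwarz inequality,
$$
\int q_{\theta,k}(1+G_{\theta,k})^a\Psi e^{sV}d\lambda\leq\lambda(\Psi^2\Upsilon^{2s})^{1/2}\Big(\int q_{\theta,k}^2(1+G_{\theta,k})^{2a}e^{2s|x'|^2}d\lambda\Big)^{1/2}.
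$$
Since $4s\leq1$, the first factor is at most $C(1+|x|)^C$ by (D3), Lemma \ref{lem:reg} and \eqref{eq:ups}. The functions $g_{\theta,k}$, $1/\overline{f}$ and $1/\varpi$ are bounded by $e^{C(1+|x|+|x'|)}$. By \eqref{eq:is} and Lemma \ref{lem:weight}, the second factor is therefore at most
$$
\E_x\big[(1+\hp)^{2a+1}e^{C(1+|x|+|X_L|)+2s|X_L|^2}\big]^{1/2}\leq Ce^{C|x|}\,\E_x\big[e^{C|X_L|+4s|X_L|^2}\big]^{1/4}.
$$
Each linear term in an exponent is at most a constant plus an arbitrarily small multiple of the corresponding square. By \eqref{eq:drift} we obtain
$$
\int q_{\theta,k}(1+G_{\theta,k})^a\Psi e^{sV}d\lambda\leq Ce^{\kappa's|x|^2}\leq Ce^{\kappa'sV(z)}.
$$
Take $\eta=\kappa's_1$ and $\epsilon=(1-\kappa')s_1/(1+a)\leq\eta$, so that $\eta+(1+a)\epsilon=s_1$. The cases $s=\epsilon$ and $s=s_1$ give (A1) and (A3).

\emph{Step 4: (A2).} By \eqref{eq:ups} and Markov's inequality, $\lambda(\sZ_{R_0})\geq1/2$ for a large $R_0\geq|x_0|^2$. If $V(z')\leq R$, then $|x'|^2\leq R$ and
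$$
\hp_\theta(x,z')+|\log\hp_\theta(x,z')|\leq e^{R+|x|}\quad\text{for all }x.
$$
Hence $q_{\theta,k}(z,z')\leq C(R)e^{|x|}\leq C(R)\phi(z)$. If also $V(z)\leq R$, then $|\log\hp|$, $|\log g_{\theta,k}|$, $|\log\overline{f}|$ and $|\log\varpi|$ are all at most $C(R)$. This gives the two-sided bounds.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Let $z=(y,\varepsilon)\in[1,\infty)\times\{-1,1\}$. Under $\lambda$, let $\varepsilon$ be a fair sign independent of $y$, and let $\lambda(y>u)=u^{-1-a_0}$. Take $\Theta=(-1/2,1/2)$ with the uniform prior, $\overline{q}_k=1$ and $G_{\theta,k}(z,z')=y'(1+\theta\varepsilon')$. The stated assumptions hold with $V=\log y$ and $\epsilon,\eta$ small. Under $\pi_\theta$ the coordinates are independent, and $\pi_\theta(y_k>u)=u^{-a_0}$.

(i) Let $u=\max\{4Nn,(2T)^{1/a_0}\}$, $x=Tu^{-a_0}\leq1/2$ and $\mathsf{B}=\{\max_ky_k>u\}$. Then $x/2\leq\pi_0(\mathsf{B})\leq x$. Take $\nu=\pi_0(\cdot|\mathsf{B}^c)\leq2\pi_0$. The chain can enter $\mathsf{B}$ only if one of at most $NnT$ proposals exceeds $u$. So
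$$
\nu K_0^n(\mathsf{B})\leq Nnx/u\leq\pi_0(\mathsf{B})/2.
$$
The $\chi^2$-divergence is at least $\{\pi_0(\mathsf{B})-\nu K_0^n(\mathsf{B})\}^2/\pi_0(\mathsf{B})\geq x/8$, which gives the claim.

(ii) The posterior is uniform and the ideal chain is uniformly ergodic, so $\mathsf{v}_{\mathrm{id}}(F)<\infty$. With $z$ held fixed, Step 2 of Algorithm 2 is also uniformly ergodic. Its invariant density is $1+\theta\varepsilon$, with mean $\varepsilon/12$.

Step 1 moves $z$ with probability at most $CN/y$. If the initial state has $y>100CNn$, then $z$ stays fixed for $n$ iterations with probability at least $0.99$. For large $n$, the conditional mean of $n^{-1}\sum_{i=1}^n\theta_i$ given such an initial state therefore has modulus at least $1/20$. The stationary mean is zero, so the variance of this average is at least $(100CNn)^{-a_0}/400$. After multiplication by $n$, this diverges when $a_0<1$.
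\end{proof}

\end{document}
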